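# THE APPROXIMABILITY OF HIDE-AND-SEEK WITH DIRECTIONAL SENSING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A hider places a treasure at one of $m$ given points in the plane. A seeker pays for the distance travelled to reach it, and may visit sensors that report on which side of a known line it lies. We ask how well this zero-sum game can be solved for an arbitrary geometry. We compute strategies for both players within a factor $O(\log m/\log\log m)$ of the value in deterministic quasi-polynomial time. This factor is optimal for quasi-polynomial time, assuming the Projection Games Conjecture and that NP has no randomized subexponential algorithms. Assuming only that NP has no randomized quasi-polynomial algorithms, the factor $\log^{1-\epsilon}m$ is unattainable. The lower bounds hold with sensors on a square grid, for worst-case orientations and hiding points. Using a recent orienteering algorithm of Belgi and Nutov, we also achieve $O(\log m\log\log m)$ in polynomial time.

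## 1. Introduction

A vehicle looking for a hidden object must decide how much of its route to spend on collecting measurements. Borri, Bopardikar, Hespanha and Di Benedetto [BBHD11] modelled this decision as a game with half-plane sensors. They analyzed a search heuristic for random geometries and, since the game matrix is exponentially large, solved randomly sampled subgames as in [BBHPD10]. The resulting security guarantees hold against opponents who also sample their policies.

Neither method bounds the distance from optimal play on a given geometry. This paper determines, under complexity assumptions, how close to optimal play one can get in quasi-polynomial time.

**Related Work.** Search games reduce to their best-response problems through multiplicative weights [FS99], [HLP19]. Without sensors, the best response is a minimum latency problem, which has constant-factor approximations [BCC+94]. A recent variant in which the hider observes part of the route appears in [SBS+26].

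The closest algorithms with sensors are those of Gupta, Nagarajan and Ravi [GNR17] and of Navidi, Kambadur and Nagarajan [NKN20]. The adaptive routing framework of [NKN20] contains our best-response problem and gives the ratio $O(\log^{2+\delta}n\,\log m)$ on $n$ sites. It uses submodular orienteering as a subroutine and multiplies its ratio by $O(\log m)$. Orienteering can be approximated within $O(\log n/\log\log n)$ in quasi-polynomial time [CP05] and within $O(\log n)$ in polynomial time [BN26], so two logarithmic factors remain. For the general framework this is essentially unavoidable, because it contains the group Steiner tree problem [HK03]. For decision trees with unit costs and a uniform prior, Li, Liang and Mussmann [LLM20] obtained $O(\log m/\log\log m)$. On the negative side, Safra and Schwartz [SS06] excluded constant factors for the planar group travelling salesman problem. We know of no earlier superconstant lower bound for the game.

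**Contributions.** We prove three results. Each also holds for the best response to an arbitrary prior.

1. The game can be solved within a factor $O(\log m/\log\log m)$ in quasi-polynomial time. This holds in every finite metric, with arbitrary noiseless binary sensors (Theorem 5.3).
2. For directional sensors in the plane, the factor $O(\log m\log\log m)$ is achievable in polynomial time (Theorem 5.5). This is our only use of the preprint [BN26].
3. For worst-case planar geometries with sensors on a grid, quasi-polynomial time cannot achieve $\log^{1-\epsilon}m$ under assumption (A1) of Section 3, or $o(\log m/\log\log m)$ under assumption (A2) (Theorem 6.4).

The upper bounds rest on a cancellation. Planning a tour through $k$ informative sites loses a factor of about $\log k$. Such a tour is worth about $\log k$ bits, however, and the seeker needs only $\log m$ bits in total. The difficulty is that one tour may mix many values of $k$. We handle them together by a version of recursive greedy [CP05] whose objective changes with the recursion depth.

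**Organization.** Section 2 defines the game, and Section 3 collects tools. Section 4 reduces the game to the design of informative tours, which Section 5 constructs. Section 6 proves the lower bounds.

## 2. Problem formulation

There are $m\ge16$ candidate points and $s$ sensors, together called the $n=m+s$ *sites*. Site $t$ is at $p_t\in\mathbb Q^2$, the seeker starts at $p_0$, and these points are distinct. The hider chooses a candidate $\theta$. When visited, sensor $t$ answers
$$y_t(\theta)=\operatorname{sgn}\big(\mathbf n_t'(p_\theta-p_t)\big),$$
where $\mathbf n_t$ is a rational normal known to both players. No candidate lies on the line of a sensor. A visit to a candidate $t$ is also a binary query, whose answer $y_t(\theta)$ says whether $\theta=t$.

A *policy* $\pi$ is a binary decision tree of sites. Its cost $c_\pi(\theta)$ is the distance travelled until $\theta$ is visited. We allow repeated visits and returns to $p_0$, since these can be shortcut. For a prior $\mu$ on the candidates, let
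$$v(\mu)=\min_\pi\mathbb E_\mu[c_\pi],\qquad V=\max_\mu v(\mu).$$
By the minimax theorem, $V$ is the value of the game.

An algorithm *solves the game within a factor $\alpha$* if it returns a prior $\mu$ and an explicit distribution over policies whose expected cost is at most $\alpha v(\mu)$ for every $\theta$. Both strategies are then within a factor $\alpha$ of $V$. An *$\alpha$-approximate best response* to $\mu$ is a policy of expected cost at most $\alpha v(\mu)$.

Our algorithms measure planar distances $d$ in the $\ell_1$ norm. This keeps them rational and loses a factor $\sqrt2$. Let $R$ be the largest distance from $p_0$ to a candidate. Inspecting all candidates by round trips costs at most $2mR$. Logarithms are binary, and running times omit a factor polynomial in the input length.

## 3. Preliminaries

### 3.1. Entropy.

A set $X$ of sites partitions the candidates into *cells*, according to the answers $(y_t)_{t\in X}$. For a distribution $\nu$, let $H_\nu(X)$ be the entropy of this partition. It is monotone and submodular in $X$.

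The function $x\log(1/x)$ is concave and takes equal values at $1/4$ and $1/2$. Hence
$$\min\{x,\lambda\}\log(1/\lambda)\le x\log(1/x)\qquad(x\le1/2,\ \lambda\le1/4).\tag{3.1}$$

Throughout Sections 3–5, $b\ge32$ is an integer, $\lambda=1/b$, and $\lambda_r=\lambda^{2^r}$.

**Lemma 3.1.** *For $0<x\le1/2$,*
$$\sum_{r\ge0}2^{r+1}\min\{x,\lambda_r\}\le \frac{8x\log(1/x)}{\log b}.$$

*Proof of Lemma 3.1.* Let $r^*$ be least with $\lambda_{r^*}\le x$. If $r^*\ge1$, then $\log(1/x)>2^{r^*-1}\log b$, so the terms with $r<r^*$ sum to at most $2^{r^*+1}x\le4x\log(1/x)/\log b$. The remaining terms decrease by a factor of at least two. Their sum is at most $2^{r^*+2}\lambda_{r^*}=4\lambda_{r^*}\log(1/\lambda_{r^*})/\log b$, and (3.1) applies. $\square$

### 3.2. Results from the literature.

**Theorem 3.2** (Submodular orienteering [BN26]). *Given a directed graph with $n'$ vertices and nonnegative lengths, two terminals, a budget, and a value oracle for a nonnegative monotone submodular function of the visited vertices, a deterministic polynomial-time algorithm finds a walk between the terminals that respects the budget and has value within a factor $O(\log n')$ of the optimum.*

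In the *group Steiner tree* problem on a rooted weighted tree, one seeks the lightest rooted subtree that meets each of $k$ given vertex sets, called groups. Let $N$ be the number of vertices plus $k$. We call the tree *well separated* if the weights along each path from the root decrease by at least a fixed factor greater than one. Consider the following assumptions.

- (A1) NP has no randomized quasi-polynomial-time algorithms.
- (A2) The Projection Games Conjecture holds, and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{BPTIME}(2^{n^\epsilon})$.

**Theorem 3.3** ([HK03], [GLL19]). *No quasi-polynomial-time algorithm estimates the group Steiner optimum on well-separated trees within $\log^{2-\epsilon}N$, for fixed $\epsilon>0$, under (A1), or within $o(\log^2N/\log\log N)$ under (A2).*

The second bound comes from [GLL19, Appendix C]. There the gap reduction of [HK03] is run with parameters for which $k$ and $N$ are polynomially related. Both sources use zero-error complexity classes, and we take the slightly stronger bounded-error assumptions.

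### 3.3. From best responses to strategies.

The next lemma is the standard multiplicative-weights reduction [FS99], [HLP19].

**Lemma 3.4.** *The game can be solved within a factor $12\alpha$ using $O(m\log m)$ calls to an $\alpha$-approximate best response.*

*Proof of Lemma 3.4.* Modify each policy so that, instead of exceeding distance $2mR$, it returns to $p_0$ and inspects all candidates. Costs grow by a factor of at most three and become at most $\rho=6mR$.

Start with unit weights on the candidates. In round $t\le T=\lceil6m\ln m\rceil$, normalize the weights to a prior $\mu_t$, compute a response with costs $c_t$, and multiply the weight of each $\theta$ by $1+c_t(\theta)/\rho$. Let $U=\max_t\mathbb E_{\mu_t}[c_t]$. Comparing one final weight with the total gives
$$\exp\Big(\sum_t \frac{c_t(\theta)}{2\rho}\Big)\le m\exp(TU/\rho).$$
The uniform mixture of the responses therefore costs at most $2U+2R$ for every $\theta$. If $U\ge R$, return the prior attaining $U$, for which $v\ge U/(3\alpha)$. Otherwise return the point mass at a farthest candidate, for which $v=R$. $\square$

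## 4. The Probe-and-Tour algorithm

This section works in any finite metric with any binary sensors. We first describe what a policy reveals along a single branch.

A *chain* for $\nu$ consists of sites $t_1,\dots,t_k$ and an ordered partition $P_1,\dots,P_k,P_{k+1}$ of the support of $\nu$. For $i\le k$ we require that:

- the *piece* $P_i$ has mass $\nu_i=\nu(P_i)\in(0,\lambda]$;
- $y_{t_i}$ takes one value on $P_i$ and the other value on $P_{i+1}\cup\dots\cup P_{k+1}$.

The *remainder* $P_{k+1}$ may be empty or have large mass. The *length* of the chain is that of the walk $p_0,t_1,\dots,t_k$, and its *weight* is $w=\sum_{i\le k}\nu_i$.

Let $0<\kappa\le\log b$. A *tour routine of efficiency $\kappa$* takes $\nu$ and $L$. It returns a closed walk from $p_0$ of length at most $4L$ whose set $Z$ of sites satisfies
$$H_\nu(Z)\ge\kappa(w-1/4)\tag{4.1}$$
for every chain of length at most $L$ and weight $w$. The routine is not told any chain.

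A *probe* is a decision tree with at most $b^2$ leaves whose branches have length at most $L$. It defines a *phase*, as follows.

1. Run the probe and return to $p_0$.
2. Follow the tour given by the routine for the resulting posterior.
3. Make a round trip to the candidate that was most likely after step 1, among those within distance $L$ of $p_0$, if there is one.

A phase costs at most $8L$. Its *progress* is $q+H/\kappa$, where $q$ is the probability that it finds the treasure and $H$ is the entropy of its sequence of answers. A candidate that is found forms a cell by itself, so stopping the phase at that moment does not change $H$.

The next proof combines the heavy-branch argument of [GNR17], [NKN20] with enumeration of the top of a decision tree, as in [LLM20].

**Lemma 4.1** (A good probe exists). *If some policy $\pi$ satisfies $\nu(c_\pi\le L)\ge3/4$, then some probe gives progress at least $1/2$.*

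*Proof of Lemma 4.1.* For a node $u$ of $\pi$, let $A_u$ be the set of candidates that reach $u$. Call $u$ *terminal* if the treasure has just been found. Call it *open* if it is not terminal and the branch up to and including its next site $t_u$ has length at most $L$.

Grow a subtree $K$ from the root by adding, at each open node, the children of mass greater than $\lambda^2$. It has fewer than $b^2$ leaves. Splicing out the nodes with exactly one child in $K$ gives a probe. For a leaf $\ell$ of $K$, let $B_\ell\supseteq A_\ell$ be the set of candidates that this probe sends to $\ell$.

Under $\pi$, a member of $B_\ell$ either reaches $\ell$ or leaves the branch to $\ell$ at a spliced node $u$. Those leaving at $u$ have mass at most $\lambda^2$, and $t_u$ separates them from those that continue. Take these sets, when nonempty, as pieces. There are three cases for $A_\ell$.

- If $\ell$ is open, both of its children have mass at most $\lambda^2$. They give at most two further pieces, each with site $t_\ell$, and the remainder is empty.
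- If $\ell$ is terminal, the remainder $A_\ell$ is one candidate within distance $L$ of $p_0$. Step 3 succeeds on at least this much mass of $B_\ell$.
- Otherwise, every member of the remainder $A_\ell$ has $c_\pi>L$.

Let $w_\ell$ be the fraction of the mass of $B_\ell$ that lies in pieces. The three cases give $\sum_\ell\nu(B_\ell)w_\ell\ge3/4-q$.

If $\nu(B_\ell)\ge\lambda$, the pieces form a chain of length at most $L$ for $\nu(\cdot\mid B_\ell)$, so (4.1) applies to the tour $Z_\ell$. If $\nu(B_\ell)<\lambda$, then $\log(1/\nu(B_\ell))\ge\kappa$. The chain rule for entropy now yields
$$H\ge\sum_\ell\nu(B_\ell)\Big(\log\frac1{\nu(B_\ell)}+H_{\nu(\cdot\mid B_\ell)}(Z_\ell)\Big)\ge\kappa\sum_\ell\nu(B_\ell)\Big(w_\ell-\frac14\Big)\ge\kappa\Big(\frac12-q\Big).\qquad\square$$

Let $L_0$ be the distance from $p_0$ to the nearest candidate, and put $L_k=2^kL_0$.

---
**Algorithm 1: Probe-and-Tour**

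**Initialize:** $k=0$ and $\nu=\mu$.

**While** the treasure has not been found:

- Compute, to accuracy $1/8$, the progress of every probe for $\nu$ and $L_k$.
- If some computed value is at least $3/8$, execute that phase and condition $\nu$ on its answers.
- Otherwise increase $k$ by one.

---

If $\mu$ lacks full support, an exhaustive search is appended to every history of probability zero.

**Theorem 4.2** (Performance of Algorithm 1). *For every prior $\mu$, Algorithm 1 is an $O(1+\kappa^{-1}\log m)$-approximate best response. Its decision tree can be built with $n^{O(b^2)}$ time and calls to the tour routine.*

*Proof of Theorem 4.2.* Call the period with budget $L_k$ *stage $k$*. Consider the potential equal to $1+\operatorname{Ent}(\nu)/\kappa$ before the treasure is found, and to zero afterwards. A phase lowers its conditional expectation by exactly the progress, which is at least $1/4$. Conditional on entering a stage, the expected number of phases in it is thus at most $4(1+\kappa^{-1}\log m)$.

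Let $c^*$ be the cost of an optimal policy for $\mu$. The histories at which stage $k$ is abandoned correspond to disjoint sets $A$ of candidates. By Lemma 4.1, each satisfies $\mu(c^*>L_k\mid A)>1/4$. Stage $k+1$ is therefore entered with probability at most $4\mu(c^*>L_k)$. The expected cost is at most
$$32\Big(1+\frac{\log m}\kappa\Big)\Big(L_0+4\sum_{k\ge0}L_{k+1}\,\mu(c^*>L_k)\Big)\le544\Big(1+\frac{\log m}\kappa\Big)v(\mu).$$
Here we used $L_0\le v(\mu)$ and $\sum_{k:L_k<c}L_{k+1}\le4c$.

No stage with $L_k\ge2mR$ is abandoned. Every executed phase splits the support of $\nu$ or ends the game surely, so the whole tree contains at most $2m$ phases. There are $n^{O(b^2)}$ probes. $\square$

## 5. Informative tours

### 5.1. Marking.

Let $\bar r=O(\log\log m)$ be the largest $r$ with $\lambda_r\ge1/(8m)$. Our choices of $b$ ensure $\bar r\ge0$. For $0\le r\le\bar r$, define
$$N_r(X)=\sum_{C\text{ a cell of }X}\min\{\nu(C),\lambda_r\}.$$

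Fix a chain for the analysis. Call a piece *relevant* if $\nu_i\ge1/(8m)$. Relevant pieces have total mass at least $w-1/8$. The *class* $r(i)\le\bar r$ of a relevant piece is defined by $\lambda_{r(i)+1}<\nu_i\le\lambda_{r(i)}$.

Represent the candidates by consecutive subintervals of $(0,1]$ with lengths given by $\nu$, in the order $P_1,\dots,P_{k+1}$. Cells and pieces become subsets of $(0,1]$. Let $F_r(X)$ be the set of points $u$ such that the part of the cell of $u$ lying to the right of $u$ has measure at most $\lambda_r$.

The next lemma lets us treat $N_r$ as the measure of a covered set. The set depends on the unknown chain, but its measure does not.

**Lemma 5.1** (Marking). *The set $F_r(X)$ has measure $N_r(X)$ and increases with $X$. If $t_i\in X$ and $\nu_i\le\lambda_r$, then $P_i\subseteq F_r(X)$.*

*Proof of Lemma 5.1.* Each cell $C$ contributes its rightmost portion of measure $\min\{\nu(C),\lambda_r\}$. Adding sites shrinks cells, which gives monotonicity. If $t_i\in X$ and $u\in P_i$, the cell of $u$ misses all later pieces and the remainder. Its part to the right of $u$ therefore lies in $P_i$. $\square$

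### 5.2. Quasi-polynomial time.

Let $h$ be least with $b^{-h}<1/(8m)$. Round distances to the integers $\bar d=\lceil md/L\rceil$. At recursion depth $j$ we use the objective
$$\Phi_j(X)=\sum_{r=0}^{\bar r}(2^{r+1}-j)_+\,N_r(X).$$

---
**Algorithm 2: Greedy$(a,a',\ell,j,X)$**

**Assumes:** $\bar d(a,a')\le\ell$.

**If** $j<h$, consider every $1\le c<b$, all sites $a_1,\dots,a_c$, and all integers $\ell_i\ge\bar d(a_i,a_{i+1})$ with $\sum_{i=0}^c\ell_i\le\ell$, where $a_0=a$ and $a_{c+1}=a'$. For each choice:

- Set $Z=\{a_1,\dots,a_c\}$.
- For $i=0,\dots,c$, add Greedy$(a_i,a_{i+1},\ell_i,j+1,X\cup Z)$ to $Z$.

**Output:** among these sets and $Z=\emptyset$, one maximizing $\Phi_j(X\cup Z)$.

---

Concatenating the recursive walks gives a walk from $a$ to $a'$ through the output, of $\bar d$-length at most $\ell$.

**Lemma 5.2.** *Greedy$(p_0,p_0,4m,0,\emptyset)$ is a tour routine of efficiency $(\log b)/8$. It runs in time $n^{O(bh)}$.*

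*Proof of Lemma 5.2.* The bounds on length and time are immediate. For a run $J$ of consecutive relevant indices, let
$$A_J(X)=\sum_{i\in J}\big|P_i\setminus F_{r(i)}(X)\big|.$$
This quantity decreases with $X$.

Suppose that $\sum_{i\in J}\nu_i\le b^{-j}$, and that the walk from $a$ through the sites $t_i$, $i\in J$, to $a'$ has $\bar d$-length at most $\ell$. We claim that, for every $X$, the output $Z$ of Greedy$(a,a',\ell,j,X)$ satisfies
$$\Phi_j(X\cup Z)-\Phi_j(X)\ge A_J(X).\tag{5.1}$$

We use downward induction on $j$. The claim is trivial for empty $J$. Otherwise each $i\in J$ has $\nu_i\le b^{-j}$, which implies
$$j<h\quad\text{and}\quad j<2^{r(i)+1}.\tag{5.2}$$

Lay the masses of $J$ end to end, divide the total into $b$ equal parts, and select the indices at the $b-1$ division points. The unselected indices form possibly empty runs $J_0,\dots,J_c$, each of mass at most $b^{-j-1}$. The algorithm tries the selected sites with the true $\bar d$-lengths of the intervening walks. It suffices to prove (5.1) for the set $Z$ built from this choice.

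Let $X_0$ be $X$ together with the selected sites. Let $X_1,\dots,X_{c+1}=X\cup Z$ be the sets after the successive recursive calls. By induction,
$$\Phi_{j+1}(X_{l+1})-\Phi_{j+1}(X_l)\ge A_{J_l}(X_l)\ge A_{J_l}(X\cup Z).$$
By Lemma 5.1, the selected indices contribute nothing to $A_J(X\cup Z)$. Summing over $l$, and using $\Phi_{j+1}(X_0)\ge\Phi_{j+1}(X)$, gives
$$\Phi_{j+1}(X\cup Z)-\Phi_{j+1}(X)\ge A_J(X\cup Z).$$
The pieces are disjoint, so Lemma 5.1 and (5.2) also give
$$A_J(X)-A_J(X\cup Z)\le\sum_{r:\,2^{r+1}>j}\big(N_r(X\cup Z)-N_r(X)\big).$$
The right side is the increment of $\Phi_j-\Phi_{j+1}$. Adding the last two inequalities proves (5.1).

The closed walk through all relevant sites has length at most $2L$ and at most $m+1$ legs, so its $\bar d$-length is at most $4m$. Also, $F_r(\emptyset)\subseteq[1-\lambda,1]$. At the root, (5.1) therefore gives
$$\Phi_0(Z)-\Phi_0(\emptyset)\ge w-1/8-\lambda\ge w-1/4.$$
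The largest cell of $Z$ contributes at most $\Phi_0(\emptyset)$ to $\Phi_0(Z)$. Every other cell has mass at most $1/2$. By Lemma 3.1, the left side is at most $8H_\nu(Z)/\log b$. $\square$

**Theorem 5.3** (Quasi-polynomial upper bound). *In any finite rational metric with noiseless binary sensors, a deterministic algorithm solves the game within a factor $O(\log m/\log\log m)$ in time $n^{O(\log^2m)}$. The same bounds hold for the best response to any prior.*

*Proof of Theorem 5.3.* Take $b=\max\{32,\lceil\log m\rceil\}$, and combine Lemma 5.2, Theorem 4.2 and Lemma 3.4. $\square$

### 5.3. Polynomial time.

For directional sensors in the plane, each class can be served by a set of sites whose size depends only on that class.

**Lemma 5.4.** *For planar directional sensors and $b=32$, there is a deterministic polynomial-time tour routine of efficiency $\Omega(1/\log\log m)$.*

*Proof of Lemma 5.4.* Fix $r\le\bar r$ and put $M=\lambda_r^{-2}$. A chain has at most $M$ pieces of class $r$. Let $w_r$ be their total mass and $Z_r$ their set of sites. Lemma 5.1 gives $N_r(Z_r)\ge w_r$. Discarding the largest cell and applying (3.1), we obtain
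$$H_\nu(Z_r)\ge(w_r-\lambda_r)\log(1/\lambda_r).$$

Divide the region within distance $L$ of $p_0$ into $O(M^2)$ parts of diameter at most $L/M$. In each part, keep a maximal set of sites whose answers pairwise disagree with probability greater than $\eta=M^{-4}$.

A standard packing argument [Dud78] bounds the number $K$ kept in one part. Some sample of $\lceil2\eta^{-1}\ln K\rceil$ candidates distinguishes all pairs of kept sites, by a union bound. Half-planes and singletons cut out only quadratically many subsets of a sample. Hence $K=O(\eta^{-3})$, and $n'=M^{O(1)}$ sites are kept in total.

Replace each member of $Z_r$ by a kept site in the same part that disagrees with it with probability at most $\eta$. The closed walk then has length at most $2L+2M(L/M)=4L$. The binary entropy of $\eta$ is at most $2\sqrt\eta$, so the entropy falls by at most $2M\sqrt\eta=2\lambda_r^2$.

Apply Theorem 3.2 to $H_\nu$ on the kept sites, with budget $4L$.[^1] Since $\log n'=O(\log(1/\lambda_r))$, it returns a tour with entropy at least $c(w_r-2\lambda_r)$, for an absolute constant $0<c\le1$. Finally,
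$$\sum_{r\le\bar r}(w_r-2\lambda_r)\ge w-1/4.$$
The best of the $\bar r+1$ tours thus has efficiency $\Omega(1/(\bar r+1))$. $\square$

[^1]: For an exactly submodular rational oracle, round $H_\nu(Z)$ with error at most $\xi/4$ and add $\xi|Z|(2n'-|Z|)$. The added term has first differences at least $\xi$ and second differences $-2\xi$, which absorb the rounding. Polynomially many bits make the perturbation negligible.

Combining Lemma 5.4 with Theorem 4.2 and Lemma 3.4 gives the following result.

**Theorem 5.5** (Polynomial upper bound). *For directional sensors in the plane, a deterministic polynomial-time algorithm solves the game within a factor $O(\log m\log\log m)$. The same holds for the best response to any prior.*

## 6. The lower bound

We encode a group Steiner instance as a game in three steps. Vertices become words, words become points of a planar Cantor set, and these points become sensors. Distances in this section are Euclidean.

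### 6.1. From a tree to words.

Take an instance of size $N$ on a well-separated tree, with groups $g_1,\dots,g_k$ and optimum $\mathrm{OPT}>0$. Scale it so that the farthest group is at distance one from the root. Then $1\le\mathrm{OPT}\le k$.

Delete the edges heavier than $k$, with everything below them. Contract the edges lighter than $1/(2N)$, retaining group memberships. Round the other weights up to powers of two. The new optimum $\mathrm{OPT}'$ is within a factor two of $\mathrm{OPT}$, and the height is $O(\log N)$.

Write $2^{-e_v}$ for the weight of the edge above $v$, and put $e_{\rm root}=0$. Along any path from the root, the total variation of $e_v$ is $O(\log N)$. For a vertex set $S$, let $w(S)$ be the weight of the smallest rooted subtree containing it.

Let $\mathrm{sz}(v)$ count the vertices in the subtree of $v$. By Kraft's inequality, the children $v'$ of $v$ can be given prefix-free binary codewords $\chi(v')$ of length $\lceil\log(\mathrm{sz}(v)/\mathrm{sz}(v'))\rceil$. Assign the empty word to the root, and define words over $\{0,1,*\}$ by
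$$W(v')=W(v)\;\,0^{(e_{v'}-e_v)_+}\;\,1\;\,\chi(v')\;\,{*}^{\,1+|\chi(v')|+(e_v-e_{v'})_+}.$$
The codeword lengths telescope, so all words have length at most some $D=O(\log N)$. Pad them with zeros to length $D$, obtaining distinct words $\overline W(v)$.

Stars occur only after a complete codeword. Consequently:

(P) Two distinct prefixes of equal length first differ at a position where neither has a star.

For a prefix $u$ containing $\mathrm{st}(u)$ stars, put $\varphi(u)=2^{-|u|}4^{\mathrm{st}(u)}$. Let $\varphi(S)$ be the sum of $\varphi(u)$ over the distinct nonempty prefixes of the words $\overline W(v)$, $v\in S$.

**Lemma 6.1.** *For every $S$, $\ w(S)\le\varphi(S)\le4w(S)+1$.*

*Proof of Lemma 6.1.* A digit halves $\varphi$ and a star doubles it. By induction, $\varphi(W(v))=2^{-e_v}$, which gives the lower bound.

For the upper bound, charge three geometric sums to each nonroot vertex $v$ of the subtree. The prefixes ending in its block $1\chi(v)$ contribute at most $2^{-e_v}$. Those ending in its stars contribute at most $2\cdot2^{-e_v}$. Those ending in the run of zeros after $W(v)$, which its children and its padding share, contribute at most $2^{-e_v}$. The run of zeros at the root contributes at most one. $\square$

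### 6.2. From words to the plane.

For $a\in\{0,1,2,3\}^t$, put $x(a)=\sum_i2a_i8^{-i}$. A *box of level $t$* is a closed square of side $8^{-t}$ with lower left corner $(x(a),x(a'))$, where $a$ and $a'$ have length $t$. Boxes are nested according to prefixes. Distinct boxes of level $t$ are at $\ell_\infty$-distance at least $8^{-t}$.

Let $\Gamma$ be the set of triples $\gamma=(i,a,\omega)$ with $1\le i\le k$ and $a,\omega\in\{0,1,2,3\}^D$. Put $\delta=1/(k\,32^D)$. Number the pairs $(i,\omega)$ by $\iota=0,\dots,k4^D-1$, and set $x_\gamma=x(a)+\iota\delta$.

Write $u[\omega]$ for the word obtained by replacing each star of $u$ with the digit of $\omega$ in the same position. For $v\in g_i$, define
$$z(\gamma,v)=\big(x_\gamma,\ x(\overline W(v)[\omega])\big)\in[0,1]^2.$$
The numbers $x_\gamma$ are $\delta$-separated, and so are the points $z(\gamma,v)$. Let $\mathrm{TOUR}$ be the length of the shortest closed walk that contains a point $z(\gamma,\cdot)$ for every $\gamma$.

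**Lemma 6.2.** $\mathrm{OPT}'/4-3\le\mathrm{TOUR}\le80\,\mathrm{OPT}'+20$.

*Proof of Lemma 6.2.* For a prefix $u$ of length $t$, let $Q(u;a,\omega)$ be the box determined by the first $t$ digits of $a$ and by $u[\omega]$. For uniform $(a,\omega)$, it is uniform over a family of $4^{t+\mathrm{st}(u)}$ boxes, whose side lengths sum to $\varphi(u)$. By (P), distinct prefixes have disjoint families.

Let $S$ be optimal, and take all boxes in the families of its nonempty prefixes. Join the corner of each level-$t$ box to the corner of its parent, at cost at most $9\cdot8^{-t}$. Add the bottom edges of the level-$D$ boxes. This connected network has length at most $10\varphi(S)$ and contains every $z(\gamma,v)$ with $v\in S$. Doubling it gives the upper bound.

For the lower bound, extend an optimal walk by a segment of length at most three from $(-1,-1)$. The *moat* of a box of level $t\ge1$ consists of the points whose $\ell_\infty$-distance from it lies in $(8^{-t}/4,\,8^{-t}/2)$. All moats are disjoint, and the extended walk crosses the moat of every box that it visits. Hence
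$$4(\mathrm{TOUR}+3)\ge\sum_{Q\text{ visited}}\operatorname{side}(Q)\ge\mathbb E_{a,\omega}\sum_u\varphi(u)\,\mathbf 1\{Q(u;a,\omega)\text{ is visited}\}.$$
For fixed $(a,\omega)$, the vertices $v$ for which some $z((i,a,\omega),v)$ is visited meet every group. By Lemma 6.1, the inner sum is at least $\mathrm{OPT}'$. $\square$

### 6.3. From points to sensors.

Put $\sigma=\delta^2/100$, $\beta=\sigma/5$ and $M=16/(\beta\delta^2)$, which is an integer. The seeker starts at the centre of $\mathcal E=[-5,5]^2$. There is a sensor at each point of $\sigma(\mathbb Z+\frac12)^2\cap\mathcal E$.

*Candidates.* For each $\gamma$, create a *cluster* of candidates forming an $M\times M$ grid of spacing $M^{-2}$, with one corner at $\beta(x_\gamma,\,x_\gamma^2-\delta^2/2)$. Distinct candidates are at distance at least $M^{-2}$, and a cluster can be swept by a walk of length less than one. Both $m$ and $s$ are $N^{O(1)}$.

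*Active sensors.* The map $\Lambda(x,y)=(1+y)(1,2x)$ is bi-Lipschitz on $[0,1]^2$. For each $z(\gamma,v)$, choose a sensor nearest to $\Lambda(z(\gamma,v))$ and call it a *$\gamma$-sensor*. Since $\sigma$ is much smaller than $\delta$, these sensors are distinct, and their mutual distances are within absolute constant factors of those of the points $z(\gamma,v)$. Direct the line of each $\gamma$-sensor through $\beta(x_\gamma,x_\gamma^2)$.

*Other sensors.* Give them horizontal lines. Every candidate has ordinate smaller than $\sigma/2$ in absolute value, so these sensors reveal nothing.

**Lemma 6.3.** *Cluster $\gamma$ lies strictly below the line of every $\gamma$-sensor, and all other clusters lie strictly above it.*

*Proof of Lemma 6.3.* Write $x=x_\gamma$, and let the sensor be at $(\xi,\eta)$. Then $|\eta-2x\xi|\le3\sigma/2$ and $\xi\ge1-\sigma/2$. The slope $\tau$ of its line satisfies
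$$|\tau-2x|=\frac{|\eta-2x\xi+\beta x^2|}{\xi-\beta x}\le2\sigma.$$
A candidate $\beta(u_1,u_2)$ lies above the line exactly when $u_2-x^2-\tau(u_1-x)>0$. In cluster $\gamma'$, each coordinate of $(u_1,u_2)$ is within $\delta^2/16$ of $(x_{\gamma'},x_{\gamma'}^2-\delta^2/2)$. The expression thus equals
$$(x_{\gamma'}-x)^2-\delta^2/2$$
up to an error of at most $3\delta^2/16+4\sigma<\delta^2/4$. It is negative exactly when $\gamma'=\gamma$. $\square$

**Theorem 6.4** (Lower bound). *For an absolute constant $C$, the game constructed above satisfies*
$$\frac{\mathrm{OPT}}{C\log N}\le V\le C\,\mathrm{OPT}.\tag{6.1}$$
*Consequently, no quasi-polynomial-time algorithm estimates $V$, solves the game, or computes best responses to arbitrary priors, within a factor*

1. *$\log^{1-\epsilon}m$, for any fixed $\epsilon>0$, under (A1);*
2. *$o(\log m/\log\log m)$, under (A2).*

*This holds even when the sensors form a square grid and the seeker starts at its centre.*

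*Proof of Theorem 6.4.* The seeker can visit a $\gamma$-sensor for every $\gamma$ at cost $O(\mathrm{TOUR}+1)$. It then knows the correct cluster, and reaches and sweeps it at cost $O(1)$. Lemma 6.2 gives the upper bound in (6.1).

For the lower bound, first note that $V\ge1/4$. Indeed, sensors do not distinguish the members of one cluster, so a hider who is uniform on a cluster forces an expected cost of at least $(M^2-1)/(2M^2)$.

Draw a policy from an optimal mixed strategy, extending it arbitrarily to impossible histories. Its *null route* is the walk it follows when all inspections fail, all active sensors answer "above", and the other sensors give their fixed answers. Truncate this route at length $4V$.

Suppose that $\theta$ is in cluster $\gamma$. By Lemma 6.3, the actual play follows the null route until it visits $\theta$ or a $\gamma$-sensor. By Markov's inequality, the truncated route contains one of these with probability at least $3/4$.

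Let $f_\gamma$ be the expected fraction of cluster $\gamma$ that lies on the truncated route. Averaging over $\theta$ in the cluster shows that
$$\mathbb P(\text{the route contains a }\gamma\text{-sensor})\ge3/4-f_\gamma.$$
A route contains at most $4VM^2+1$ candidates, so $\sum_\gamma f_\gamma\le4V+1$. All but at most $16V+4$ indices $\gamma$ are therefore served with probability at least $1/2$.

With positive probability, $\lceil\log|\Gamma|\rceil+1$ independent routes serve all the nonexceptional indices. Each exceptional index can be served by a round trip of length $O(1)$. Thus a closed walk of length $O(V\log N)$ visits a $\gamma$-sensor for every $\gamma$. Shortcutting it to active sensors and passing to the points $z(\gamma,v)$ gives $\mathrm{TOUR}=O(V\log N)$. Lemma 6.2 completes the proof of (6.1).

The construction takes polynomial time. By (6.1), estimating $V$ within a factor $\alpha$ estimates $\mathrm{OPT}$ within $O(\alpha\log N)$. Since $\log m=O(\log N)$, Theorem 3.3 gives both hardness statements for estimation. Solving the game yields an estimate of $V$, namely the worst-case expected cost of the returned seeker strategy. Best responses suffice to solve the game, by Lemma 3.4. $\square$

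## 7. Conclusions and Future Directions

Under (A2), the best factor achievable in quasi-polynomial time for hide-and-seek with directional sensing is $\Theta(\log m/\log\log m)$. Under (A1) alone, the best exponent of $\log m$ is one, in both polynomial and quasi-polynomial time. The problem is therefore easier, by a logarithmic factor, than general adaptive submodular routing.

A gap of $(\log\log m)^2$ remains for polynomial time. The exponents in our running times are large, and we make no claim of practical efficiency. The lower bound uses carefully aimed sensors and clustered candidates, so it leaves open whether the random geometries of [BBHD11] admit an approximation scheme. Noisy measurements are also not covered.
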